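\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CXY}{CM^{(k)}_{(X,Y)}}
\newcommand{\CYX}{CM^{(k)}_{(Y,X)}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Causal Direction under Latent Confounding from a Single Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear non-Gaussian model, the direction of causation between two observed variables can be recovered however many latent confounders act on them. Chen et al.\ (2025) do this by comparing the ranks of two cumulant matrices. We give a simpler proof of their theorem, which compares the ranks without computing either one. Up to reordering, the two matrices share all but one of their rows. A single linear recurrence shows that the extra row of the cause is redundant, while that of the effect is not. The comparison uses no matrix factorization, no determinant and no genericity, and the confounders may be Gaussian or collinear. A short interpolation step supplies the value of the rank when there is no edge. We also show that our hypotheses are necessary, so the proof covers every instance of the model in which the theorem is true.
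\end{abstract}

\section{Introduction}

Dependence between two variables may come from a causal edge, from hidden common causes, or from both. The latent-variable linear non-Gaussian acyclic model~\cite{hoyer} is a setting in which these explanations can be told apart. Under faithfulness its causal order is identifiable through overcomplete independent component analysis~\cite{saleh}.

Higher-order cumulants give more explicit criteria. The case of one confounder was treated in~\cite{chen24}. For any number of confounders, Schkoda, Robeva and Drton~\cite{schkoda} identified the direction from the generic ranks of matrices that stack cumulants of several orders, and Cai and Hara~\cite{caihara} build on that result. Chen et al.~\cite{chen25} use two square Hankel matrices of cumulants of a single order. Their main result, \cite[Theorem~4.5]{chen25}, says that the matrix of the cause has the smaller rank, and that with $m$ confounders and no edge both ranks equal $m+1$. Nath and Yuan~\cite{nath} have since used such Hankel matrices to recover the slopes of the latent components.

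The existing approach finds each rank by counting independent noises. Its shortest form known to us is the factorization displayed for $m=1$ in \cite[Section~3]{chen25}, carried out for general $m$.\footnote{The text of \cite{chen25} available to us does not include its appendix, so we take this factorization as the point of comparison.} One diagonalizes both matrices by a matrix of path coefficients, proves that this matrix is nonsingular by a homogeneous Vandermonde determinant, and counts the nonzero diagonal entries. The count needs all $m+2$ noises to have nonzero cumulants and pairwise non-proportional effects. Otherwise one must first merge or discard noises and work with a rectangular factor.

We observe that the direction depends only on the \emph{difference} of the ranks, which can be found with none of these steps. It suffices to multiply the rows by one explicit vector. The vector itself is classical: it lists the coefficients of the annihilating polynomial of Prony~\cite{prony} and Sylvester~\cite{sylvester}, whose roots are used to estimate effects in~\cite{schkoda,nath}. The recurrence it defines appears in~\cite{nath} for the cumulants that involve the regressor. We follow that recurrence one term further, to the place where it fails. The idea that failure at the last term forces a jump in complexity is familiar from Massey's work on shift registers~\cite{massey}. What we add is its use on the rows that the two cumulant matrices share.

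This paper contributes 1) a proof of the rank comparison from one identity, with no nondegeneracy condition on the distributions or the relative directions of the confounders; 2) the exact conditions under which \cite[Theorem~4.5]{chen25} holds; and 3) an extension, by the same proof, to the case where only an upper bound on $m$ is known.

\section{Preliminaries}

\subsection{The Latent-Variable Linear Model}

We use the model of \cite[Eq.~(2)]{chen25}. Let $m\ge0$, and let $E_x,E_y,L_1,\dots,L_m$ be independent, nonconstant real random variables. If $Y$ is not a cause of $X$, then
\begin{equation}\label{eq:model}
X=E_x+\sum_{s=1}^m\alpha_sL_s,\qquad
Y=\gamma E_x+\sum_{s=1}^m\beta_sL_s+E_y,
\end{equation}
where, as in~\cite{chen25}, the total effects $\alpha_s,\beta_s$ are nonzero. If $X$ is not a cause of $Y$, the same equations hold with the roles of the two variables exchanged. There are three structures:
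\begin{itemize}
\item $X\to Y$, which is Eq.~\eqref{eq:model} with $\gamma\ne0$;
\item $Y\to X$, its mirror image;
\item no edge, which is the case $\gamma=0$ of either form.
\end{itemize}

Given $\mathbf L=(L_1,\dots,L_m)$, the pair in Eq.~\eqref{eq:model} is a translate of $(E_x,\gamma E_x+E_y)$. These coordinates are independent if $\gamma=0$, and have covariance $\gamma\operatorname{Var}(E_x)\ne0$ otherwise. Thus $X\indep Y\mid\mathbf L$ holds exactly when there is no edge.

\subsection{Cumulants}

Fix an integer $k\ge m+2$, put $n=2k-1$, and assume that all variables have finite moments of order $n$.

\begin{definition}[Cumulants~\cite{brillinger}]
For $a+b=n$, let
\[
\C_{a,b}(X,Y)=\mathrm i^{-n}\,\partial_u^a\partial_v^b\log\mathbb E\,e^{\mathrm i(uX+vY)}\Big|_{u=v=0},
\qquad \C_n(X)=\C_{n,0}(X,Y).
\]
We abbreviate $c_j=\C_{n-j,j}(X,Y)$ for $0\le j\le n$.
\end{definition}

The logarithm is additive over independent summands. By the chain rule, a noise $Z$ with coefficient $\alpha$ in $X$ and $\beta$ in $Y$ therefore contributes $\alpha^{n-j}\beta^j\C_n(Z)$ to $c_j$. For Eq.~\eqref{eq:model} this gives
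\begin{equation}\label{eq:c}
c_j=\sum_{s=0}^m w_st_s^{\,j}+\C_n(E_y)\,\mathbf 1[j=n],
\end{equation}
with the convention $0^0=1$ and with slopes and weights
\[
t_0=\gamma,\quad w_0=\C_n(E_x),\qquad
t_s=\beta_s/\alpha_s,\quad w_s=\alpha_s^n\,\C_n(L_s)\quad(1\le s\le m).
\]

\section{Intuition: The Noise of the Effect Breaks a Recurrence}

Suppose first that $X\to Y$ with no confounder, and take $k=2$. Then $c_1=\gamma c_0$ and $c_2=\gamma c_1$, but $c_3=\gamma c_2+\C_3(E_y)$. The sequence is geometric until its last term, which is the only one that $E_y$ can reach.

A confounder only lengthens the recurrence. Take $X=E_x+L_1$ and $Y=E_x+2L_1+E_y$, where the noises are Poisson with mean $1$, so that all their cumulants equal $1$. For $k=3$ the sequence $c_0,\dots,c_5$ is $2,3,5,9,17,34$. The slopes $1$ and $2$ are the roots of $2-3t+t^2$, and
\[
\begin{bmatrix}2&3&5\\3&5&9\\5&9&17\\9&17&34\end{bmatrix}
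\begin{bmatrix}2\\-3\\1\end{bmatrix}
=\begin{bmatrix}0\\0\\0\\1\end{bmatrix}.
\]
The top three rows form the cumulant matrix of $X$. The bottom three, after reordering, form that of $Y$. The last row is not a combination of the two middle rows, since the vector annihilates them and not it. The first row is such a combination, since the top block is symmetric and the relation among its columns also holds among its rows. So the ranks differ by one. The general proof is the same.

\section{Proposed Proof}

We first describe the shared rows, then prove the theorem, and finally discuss its hypotheses and its companion criteria.

\subsection{Cumulant Matrices and Their Shared Rows}

\begin{definition}[Cumulant matrix~\cite{chen25}]
Let $\CXY=(c_{i+j})_{0\le i,j<k}$. The matrix $\CYX$ is defined in the same way with $X$ and $Y$ exchanged.
\end{definition}

Put
\[
r_i=(c_i,c_{i+1},\dots,c_{i+k-1})\quad(0\le i\le k),
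\qquad \rho=\rank(r_1,\dots,r_{k-1}).
\]
Exchanging $X$ and $Y$ replaces $c_j$ by $c_{n-j}$, and hence $r_i$ by $r_{k-i}$ written backwards. So the exchange leaves $\rho$ unchanged, and
\[
\rank\CXY=\rank(r_0,\dots,r_{k-1}),\qquad
\rank\CYX=\rank(r_1,\dots,r_k).
\]

\subsection{Identification with Any Number of Latent Variables}

Some cumulants must be nonzero, a requirement left implicit in the statement of \cite[Theorem~4.5]{chen25}. For example, $n$ is odd, so uniform noises make both matrices zero. We use the following conditions, which Proposition~\ref{prop:sharp} shows to be necessary.
\begin{itemize}
\item[(N1)] $\C_n(E_y)\ne0$ unless $Y\to X$, and $\C_n(E_x)\ne0$ unless $X\to Y$.
\item[(N2)] If there is no edge, then every $\C_n(L_s)$ is nonzero and the ratios $\beta_s/\alpha_s$ are distinct.
\end{itemize}

\begin{theorem}\label{th:main}
Let $k\ge m+2$ and assume \textup{(N1)}.
\begin{enumerate}
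\item[1)] $X\to Y$ if and only if $\rank\CXY<\rank\CYX$, and likewise with $X$ and $Y$ exchanged.
\item[2)] $X\indep Y\mid\mathbf L$ if and only if the two ranks are equal. Under \textup{(N2)}, this happens if and only if both equal $m+1$.
\end{enumerate}
\end{theorem}

The case $k=m+2$ is \cite[Theorem~4.5]{chen25}. Taking $m=0$ and $m=1$ gives Theorems~4.2 and~4.3 of that paper.

\begin{proof}
\emph{The recurrence.} Suppose that $Y$ is not a cause of $X$, so that Eq.~\eqref{eq:c} holds. The monic polynomial
\[
p(t)=(t-\gamma)^{k-m-1}\prod_{s=1}^m(t-t_s)=p_0+p_1t+\dots+p_{k-1}t^{k-1}
\]
vanishes at $t_0,\dots,t_m$. Identify polynomials of degree less than $k$ with their coefficient vectors. The term $c_n$ occurs only as the last entry of $r_k$, so for $0\le i\le k$,
\begin{equation}\label{eq:key}
r_i\cdot p=\sum_{s=0}^m w_st_s^{\,i}\,p(t_s)+\C_n(E_y)\,\mathbf 1[i=k]
=\C_n(E_y)\,\mathbf 1[i=k].
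\end{equation}

\emph{The comparison.} Eq.~\eqref{eq:key} has two consequences.
\begin{itemize}
\item[(a)] The vector $p$ is orthogonal to $r_1,\dots,r_{k-1}$ but, by (N1), not to $r_k$. Hence $\rank\CYX=\rho+1$.
\item[(b)] The symmetric matrix $\CXY$ annihilates $p$, so $p_0r_0+\dots+p_{k-1}r_{k-1}=0$. If $X\to Y$, no root of $p$ is zero, so $p_0\ne0$ and $\rank\CXY=\rho$.
\end{itemize}
These statements and their mirror images give the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $X\to Y$ & no edge & $Y\to X$\\
\midrule
$\rank\CXY$ & $\rho$ & $\rho+1$ & $\rho+1$\\[3pt]
$\rank\CYX$ & $\rho+1$ & $\rho+1$ & $\rho$\\
\bottomrule
\end{tabular}
\end{center}
This proves everything except the value $m+1$.

\emph{The value.} With no edge, (N1) and (N2) make $w_0,\dots,w_m$ nonzero and $t_0,\dots,t_m$ distinct, since $t_0=0$ and the other slopes are nonzero. By Eq.~\eqref{eq:c},
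\begin{equation}\label{eq:form}
f^{\mathsf T}\CXY\, g=\sum_{s=0}^m w_sf(t_s)g(t_s).
\end{equation}
This is a sum of $m+1$ forms of rank at most one, so its rank is at most $m+1$. On the $m+1$ polynomials $f_s=\prod_{u\ne s}(t-t_u)$, with $s,u\in\{0,\dots,m\}$, its matrix is diagonal with nonzero entries $w_sf_s(t_s)^2$. So its rank is exactly $m+1$.
\end{proof}

The last paragraph is the classical Lagrange interpolation argument, and it is the only place where noises are counted. It plays no part in distinguishing the three structures.

\subsection{Necessity of the Conditions and Companion Criteria}

The results of this subsection are not used above. Their proofs are in the Appendix.

\begin{proposition}\label{prop:sharp}
Suppose that an instance of the model satisfies the equivalences in part~1) of Theorem~\ref{th:main}, and that both ranks equal $m+1$ if there is no edge. Then it satisfies \textup{(N1)} and \textup{(N2)}.
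\end{proposition}

Proposition~\ref{prop:sharp} shows that writing down (N1) and (N2) loses nothing. Any reading of the assumptions of~\cite{chen25} that makes their theorem true implies both conditions.

\begin{corollary}\label{cor:companion}
Suppose that all $m+2$ noises have nonzero $n$-th cumulants, and that their coefficient pairs in $(X,Y)$ are pairwise non-proportional.
\begin{enumerate}
\item[1)] For $k\ge m+2$, the rank of $\CXY$ is $m+2$ if $Y\to X$, and $m+1$ otherwise.
\item[2)] For $k=m+2$, we have $X\to Y$ if and only if $|\det\CXY|<|\det\CYX|$.
\end{enumerate}
\end{corollary}

Corollary~\ref{cor:companion} recovers Theorems~4.4 and~4.7 of~\cite{chen25}, and their Theorem~4.6 for $k\ge m+2$. The determinant criterion is also asserted for $k>m+2$ in \cite[Corollary~4.8]{chen25}, but for population cumulants it fails there. Indeed, under Eq.~\eqref{eq:model}, Eq.~\eqref{eq:form} gives $\rho\le\rank\CXY\le m+1$. Both ranks are then at most $\rho+1\le m+2<k$, so both determinants vanish. By Theorem~\ref{th:main}, the rank criterion does remain valid for these $k$.

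\section{Conclusion}

The rank asymmetry between cause and effect follows from the single identity~\eqref{eq:key}. Confounders lengthen the recurrence satisfied by the joint cumulants, but only a noise that enters just one of the two variables can break it. This proves the theorem of Chen et al.\ under necessary and sufficient conditions, for every matrix size from $m+2$ upward. All statements here concern population cumulants, and we have not studied how best to test the two row dependencies from a finite sample.

\appendix
\section{Appendix: Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By symmetry, assume Eq.~\eqref{eq:model}. Eqs.~\eqref{eq:key} and~\eqref{eq:form} follow from Eq.~\eqref{eq:c} alone, so both are available.

Let $\gamma\ne0$. The only condition to check is $\C_n(E_y)\ne0$. If it fails, then by Eq.~\eqref{eq:key} the symmetric matrix $(c_{i+j+1})_{0\le i,j<k}$, whose rows are $r_1,\dots,r_k$, annihilates $p$. Hence $p_0r_1+\dots+p_{k-1}r_k=0$. Since $p_{k-1}=1$, we get $\rank\CYX=\rho\le\rank\CXY$, contrary to part~1).

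Let $\gamma=0$. If some $w_s$ vanished or two of the $t_s$ coincided, Eq.~\eqref{eq:form} would be a sum of at most $m$ forms of rank at most one. As its rank is $m+1$, we obtain (N2) and $\C_n(E_x)\ne0$. Exchanging $X$ and $Y$ gives $\C_n(E_y)\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:companion}]
Under Eq.~\eqref{eq:model}, the hypotheses make the $w_s$ nonzero and the $t_s$ distinct. The rank computation after Eq.~\eqref{eq:form} uses nothing else, so $\rank\CXY=m+1$. The table then gives $\rank\CYX=m+2$ if $X\to Y$. These statements and their mirror images prove~1).

Now let $k=m+2$. If $X\to Y$, then $\det\CXY=0\ne\det\CYX$. Otherwise $\det\CYX=0$, and the strict inequality fails. This proves~2).
\end{proof}

\end{document}
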